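# Attainable Minimax Exponents for Pointwise Estimation of an Anisotropic Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation at a point of a regression function with anisotropic Hölder smoothness $(s_1,\dots,s_d)$ under a random design. The usual minimax rates have the form $n^{-1/(2+\kappa(1/s_1,\dots,1/s_d))}$, where the function $\kappa$ depends on the design. We ask which functions $\kappa$ can occur, and at how many points. Every nondecreasing homogeneous function occurs at some point for some design density, and we determine the largest possible Hausdorff dimension of the set of such points. A function can occur on a set of positive design probability if and only if it is a normalized limit of Shannon entropies. In particular, it must then be convex. For $d\le3$ this condition reduces to submodularity and a normalization. From $d=4$ on, minimax exponents also obey non-Shannon information inequalities.

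Keywords: nonparametric regression, anisotropic smoothness, degenerate design, minimax exponent, entropy inequalities, Hausdorff dimension.

2020 Mathematics Subject Classification: 62G08, 62C20, 28A80, 94A17.

## 1. INTRODUCTION

We observe $n$ independent pairs $(X^{(k)},Y_k)$ satisfying
$$Y_k=f(X^{(k)})+\sigma\xi_k .$$
The points $X^{(k)}$ have a common law $\mu$ on $(0,1)^d$, called the design. The $\xi_k$ are standard Gaussian and independent of these points. The quantity to be estimated is $f(t)$, and $f$ has smoothness $s_i>0$ in the $i$th direction. Throughout the paper we write
$$w=(1/s_1,\dots,1/s_d),\qquad |w|=w_1+\dots+w_d .$$

For a regular design the minimax rate is $n^{-1/(2+|w|)}$; the isotropic case goes back to Stone (1980). Univariate designs that degenerate at $t$ were studied by Hall *et al.* (1997), Guerre (2000) and Gaïffas (2005). Guillou and Klutchnikoff (2011) showed that degeneracy interacts with anisotropy. For densities behaving like $\prod_i|x_i-t_i|^{r_i}$ and like $\sum_i|x_i-t_i|^{r_i}$, with $r_i>-1$, they found that $|w|$ has to be replaced, respectively, by
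$$\kappa_r^{(1)}(w)=\sum_i(1+r_i)w_i\qquad\text{and}\qquad\kappa_r^{(2)}(w)=|w|+\min_i r_iw_i. \tag{1}$$

The second formula shows that the design can change the very way in which the smoothness parameters are combined. This suggests an inverse problem: *which functions of $w$ can take the place of (1), and on how large a set of points $t$?* We characterize the functions that can hold on a set of positive design probability. For every nondecreasing homogeneous function, we then find the largest Hausdorff dimension of a set on which it can hold, and we attain this dimension with a density.

The statistical results known to us go in the direct sense, from a design to a rate. Besides the works above, let us mention Bickel and Li (2007) for manifolds, Kpotufe (2011) for local intrinsic dimension, and Bertin and Klutchnikoff (2026) for density estimation on irregular domains.

The closest inverse result is that of Shen (2022). He proved that the linear inequalities for entropies correspond exactly to certain statements on the dimensions of the coordinate projections of a set. In our notation this concerns the finitely many boundary vectors $w\in\{0,1\}^d$. Here a single design has to realize a prescribed function at all anisotropies at once. Submodular functions of several scales also appear, as a tool in incidence geometry, in Cohen *et al.* (2025). Other borrowed ideas are credited where they are used.

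### 1.1. The Regression Functions

Inequalities between vectors, integer parts, $\vee$, $\wedge$, and expressions such as $2^{-a}$ or $\varepsilon^w$ are understood coordinatewise. We put $\mathbf 1=(1,\dots,1)$ and denote the canonical basis by $(e_i)$. Entropies and $\log$ are in base 2.

Let $\mathcal P(s)$ be the space of polynomials of degree strictly less than $s_i$ in the $i$th variable, and let $\nu$ be its dimension. Set $\varrho_s(x)=\sum_i|x_i|^{s_i}$ and $I(t,h)=\prod_i[t_i-h_i,t_i+h_i]$. The constants $L,Q,\sigma,q>0$ are fixed.

**Definition 1.** A measurable function $f\colon(0,1)^d\to[-Q,Q]$ belongs to $\mathcal F_t(s)$ if, for some $P\in\mathcal P(s)$,
$$|f(x)-P(x)|\le L\varrho_s(x-t)\qquad\text{for all }x\in(0,1)^d.$$

This is the class of Guillou and Klutchnikoff, with the whole cube as the neighborhood of $t$.

### 1.2. Minimax Exponents

The maximal risk of an estimator and the minimax risk are
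$$R_n(\widetilde f_n)=\sup_{f\in\mathcal F_t(s)}\big(\mathbb E_{f,\mu}|\widetilde f_n(t)-f(t)|^q\big)^{1/q},\qquad R_n=\inf_{\widetilde f_n}R_n(\widetilde f_n).$$
Both depend on $s$, $t$ and $\mu$. We define $\underline\Delta_t(w)\le\overline\Delta_t(w)$, possibly infinite, by
$$\frac1{2+\underline\Delta_t(w)}=\limsup_{n\to\infty}\frac{\log(1/R_n)}{\log n},\qquad\frac1{2+\overline\Delta_t(w)}=\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}. \tag{2}$$
For a function $\kappa\colon(0,\infty)^d\to[0,\infty)$, our main object is the set
$$E(\mu,\kappa)=\big\{t\in(0,1)^d\colon\ R_n=n^{-1/(2+\kappa(w))+o(1)}\ \text{ for every }s\in(0,\infty)^d\big\}.$$
We also use the bias–variance rate of Guillou and Klutchnikoff,
$$\varphi_n=\inf_{h\in(0,\infty)^d}\Big\{L\varrho_s(h)+\frac{\sigma}{\sqrt{n\,\mu(I(t,h))}}\Big\}.$$

## 2. ESTIMATION PROCEDURE

Our designs may be singular, so that the local Gram matrix need not be invertible. We therefore select the weights of a linear estimator directly, following Sacks and Ylvisaker (1978).

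Among the vectors $v\in\mathbb R^n$ such that $\sum_kv_kP(X^{(k)})=P(t)$ for all $P\in\mathcal P(s)$, let $\widehat v$ minimize
$$BV(v)=L\sum_k|v_k|\,\varrho_s(X^{(k)}-t)+\sigma\|v\|_2 .$$
The estimator $f_n^*(t)$ is the projection of $\sum_k\widehat v_kY_k$ onto $[-Q,Q]$. If no vector satisfies the constraints, we put $f_n^*(t)=0$. This estimator does not use $\mu$, and all our upper bounds on $R_n$ are obtained with it. Its analysis rests on the following notion.

**Definition 2.** The points $x^1,\dots,x^m$ *reproduce $t$ with constant $A$* if there are weights with $\sum_k|v_k|\le A$ such that $\sum_kv_kP(x^k)=P(t)$ for all $P\in\mathcal P(s)$.

## 3. CLASSES OF EXPONENT FUNCTIONS

### 3.1. Profiles

**Definition 3.** A *profile* is a function $\kappa\colon(0,\infty)^d\to[0,\infty)$ that is nondecreasing in each variable and homogeneous: $\kappa(cw)=c\kappa(w)$ for $c>0$. It is *submodular* if
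$$\kappa(w\vee w')+\kappa(w\wedge w')\le\kappa(w)+\kappa(w')\qquad\text{for all }w,w'.$$

A profile is automatically continuous on $(0,\infty)^d$. We extend it to $[0,\infty)^d$ by $\kappa(w)=\lim_{\varepsilon\downarrow0}\kappa(w+\varepsilon\mathbf 1)$. This preserves monotonicity, homogeneity and submodularity. Both functions in (1) are profiles.

### 3.2. Entropic Profiles

Let $Z=(Z_{i,j})_{1\le i\le d,\,1\le j\le m}$ be an array of random variables with finitely many values. For $a\in\{0,\dots,m\}^d$, write $Z_{[a]}=(Z_{i,j}\colon j\le a_i)$. Let $\Gamma_m$ be the closure of the set of all functions $a\mapsto cH(Z_{[a]})$, where $c>0$ and $H$ is the Shannon entropy. Since entropies add for independent arrays, $\Gamma_m$ is a closed convex cone. Its elements are nondecreasing and submodular.

**Definition 4.** A profile $\kappa$ is *entropic* if $\kappa(e_i)\le1$ for all $i$ and its restriction to $\{0,\dots,m\}^d$ belongs to $\Gamma_m$ for every $m$. The set of entropic profiles is denoted by $\mathcal E_d$.

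Every $\kappa\in\mathcal E_d$ satisfies
$$0\le\kappa(w+xe_i)-\kappa(w)\le x\kappa(e_i)\le x,\qquad w\in[0,\infty)^d,\ x\ge0. \tag{3}$$
For integer arguments this is submodularity applied to $w$ and $(w_i+x)e_i$. Homogeneity extends it to rational arguments, and monotonicity to real ones. Hence $\mathcal E_d$ is compact for pointwise convergence. It contains $0$, so for every profile $\kappa$ we may set
$$D(\kappa)=\max\big\{\kappa'(\mathbf 1)\colon\ \kappa'\in\mathcal E_d,\ \ \kappa-\kappa'\text{ is nondecreasing}\big\}. \tag{4}$$

When subsets of $\{1,\dots,d\}$ are identified with their indicators, $\Gamma_1$ is the usual cone of almost entropic set functions. To a nondecreasing set function $\rho$ with $\rho(\emptyset)=0$ we attach the profile (see Lovász, 1983)
$$\kappa_\rho(w)=\int_0^\infty\rho(\{i\colon w_i>u\})\,du .$$
Then
$$\kappa_\rho\in\mathcal E_d\iff\rho\in\Gamma_1\ \text{ and }\ \rho(\{i\})\le1\text{ for all }i. \tag{5}$$
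Necessity is the case $m=1$ of the definition. For sufficiency, use arrays with i.i.d. columns.

## 4. MAIN RESULTS

We first relate the minimax risk to $\varphi_n$. No assumption is made on the design.

**Proposition 1.** *Let $\mu$ be any design.*

(i) *For all $t$ and $s$, there is $c>0$ such that $R_n\ge c\varphi_n$. If $s\le\mathbf 1$, then $R_n(f_n^*)=O(\varphi_n)$.*

(ii) *For $\mu$-almost every $t$ and for all $s$, we have $R_n(f_n^*)=O\big((\log n)^{d+1}\varphi_n\big)$.*

Our first theorem solves the inverse problem at typical points.

**Theorem 1.** (i) *For every design $\mu$ and $\mu$-almost every $t$, there is $\kappa\in\mathcal E_d$ such that*
$$\underline\Delta_t(w)\le\kappa(w)\le\overline\Delta_t(w)\qquad\text{for all }w\in(0,\infty)^d .$$
*In particular, $E(\mu,\kappa)$ is $\mu$-null for every function $\kappa\notin\mathcal E_d$.*

(ii) *For every $\kappa\in\mathcal E_d$, there is a design $\mu$ such that $\mu$-almost every point belongs to $E(\mu,\kappa)$. Its $i$th marginal is uniform whenever $\kappa(e_i)=1$.*

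The second theorem covers all profiles, and its extremal designs have densities. We write $\dim$ for the Hausdorff dimension.

**Theorem 2.** *Let $\kappa$ be a profile.*

(i) *For every design $\mu$, we have $\dim E(\mu,\kappa)\le D(\kappa)$.*

(ii) *There is a design $\mu$ with a Lebesgue density for which $E(\mu,\kappa)$ is nonempty and $\dim E(\mu,\kappa)=D(\kappa)$. If $\kappa(w)\ge|w|$ for all $w$, the density can be chosen bounded.*

The third theorem makes these answers explicit up to dimension three.

**Theorem 3.** (i) *Every entropic profile is submodular and convex.*

(ii) *For $d\le3$, a profile is entropic if and only if it is submodular and $\kappa(e_i)\le1$ for all $i$. For $d=2$, "submodular" may be replaced by "convex".*

(iii) *For every $d\ge4$, some submodular profile with all $\kappa(e_i)\le1$ is not entropic.*

At a single point, and under a slightly stronger monotonicity condition, an explicit density gives the prescribed rate up to constants.

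**Proposition 2.** *Let $\kappa$ be a profile such that $\kappa(w)-c_0|w|$ is nondecreasing for some $c_0>0$. Let the design density be proportional to*
$$\frac{2^{-\kappa(a(x))}}{\prod_i|x_i-t_i|},\qquad\text{where }a_i(x)=\log\frac1{|x_i-t_i|}.$$
*Then $R_n\asymp n^{-1/(2+\kappa(w))}$ at $t$, for every $s$.*

For the two profiles in (1), these densities are comparable to those of Guillou and Klutchnikoff. We can now say how often their rates can occur.

**Corollary 1.** *Let $d\ge2$ and $r\in(-1,\infty)^d$. Then*
$$D(\kappa_r^{(1)})=D(\kappa_r^{(2)})=\sum_i\min(1,1+r_i).$$
*If at least two of the $r_i$ are negative, then $E(\mu,\kappa_r^{(2)})$ is $\mu$-null for every design $\mu$, singular or not.*

The change at $d=4$ is already visible with the smoothness values 1 and 2. For $A\subset\{1,\dots,d\}$, let $w^A$ correspond to $s_i=1$ for $i\in A$ and $s_i=2$ otherwise. Call a table $(\Delta_A)_A$ *attainable* if, for some design $\mu$, the set of $t$ such that $\underline\Delta_t(w^A)=\overline\Delta_t(w^A)=\Delta_A$ for all $A$ is not $\mu$-null.

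**Corollary 2.** *Let $d\ge4$. Every attainable table satisfies*
$$\Delta_1+2\Delta_3+2\Delta_4+\Delta_{12}+4\Delta_{134}+\Delta_{234}\le3\Delta_{13}+3\Delta_{14}+3\Delta_{34}+\Delta_{23}+\Delta_{24}. \tag{6}$$
*The attainable tables form a compact convex set that is not a polytope. No algorithm decides, given $d$ and a rational table, whether the table is attainable.*

These results call for several comments.

- The classical bound on the dimension of a set of points with given local dimension (Falconer, 1997) yields $\dim E(\mu,\kappa)\le\kappa(\mathbf 1)$. It can be attained exactly when $\kappa$ is entropic. Indeed, $\kappa-\kappa'$ in (4) is a profile, and a profile that vanishes at $\mathbf 1$ is zero. Thus $\mathcal E_d$ has a meaning even if only densities are allowed.

- If $\kappa\in\mathcal E_d$ takes the classical value $|w|$ for one smoothness vector, it does so for all of them, because $|w|-\kappa(w)$ is concave and nonnegative.

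- If $\kappa\in\mathcal E_d$ is symmetric, convexity shows that isotropy gives the fastest rate among smoothness vectors with a given harmonic mean. For $\kappa_r^{(2)}$ with equal nonzero $r_i$, isotropy gives the slowest rate.

- In the plane, the entropic profiles with $\kappa(e_1)=\kappa(e_2)=1$ are the stable tail dependence functions of extreme value theory. For instance, for each $p\ge1$, the formula $(s_1^{-p}+s_2^{-p})^{1/p}$ holds almost everywhere for some design with uniform marginals. The formula $2/\sqrt{s_1s_2}$ also occurs, but only on sets of dimension zero.

- Profiles are the natural class for Theorem 2. By Lemma 1 below, the exponents of $\varphi_n$, when finite, always form a profile. By Proposition 1, they are the minimax exponents at every point when $s\le\mathbf 1$. At exceptional points and with some $s_i>1$, we only prove that $\varphi_n$ is a lower bound, and we do not classify non-homogeneous exponent functions that might arise there.

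The proofs below use the lemmas stated in Section 6.

## 5. PROOFS OF THE RESULTS

The letters $c,C$ denote positive constants that may change from line to line.

For $a\in\mathbb N^d$, the *cells of generation $a$* are the boxes $\prod_i[j_i2^{-a_i},(j_i+1)2^{-a_i})$, $j\in\mathbb Z^d$. The cell containing $t$ is $B_a(t)$. For a cell $B$, let $B^*$ be the union of $B$ and its $3^d-1$ neighbors. For real $a$ we put $B_a=B_{\lfloor a\rfloor}$. We also set
$$\iota_t^\mu(a)=-\log\mu(B_a(t)),\qquad\omega_a=(1+|a|)^{d+1},$$
so that $\sum_{a\in\mathbb N^d}1/\omega_a<\infty$. With $\tau=2\max_is_i$, we have for $u\ge0$
$$I(t,2^{-uw})\subset B^*_{uw}(t)\subset I(t,2^{-(u-\tau)w}). \tag{7}$$

### 5.1. Proof of Proposition 1

Let $G$ and $\varepsilon_n$ be as in Lemma 1, which contains the lower bound. If $s\le\mathbf 1$, then $\mathcal P(s)$ consists of the constants, and any single point reproduces $t$. Lemma 2 with $m=A=1$, $h=\varepsilon_n^w$, $p=G(\varepsilon_n)$ and $\gamma=\mu(\cdot\,|\,I(t,h))$ completes the proof of (i).

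Now let $t$ satisfy the conclusions of Lemma 3. Then $G>0$, so $\varepsilon_n\to0$. Put $a=\lfloor w\log(1/\varepsilon_n)\rfloor$, so that $|a|=O(\log n)$. By (7) and Lemma 3(b), for large $n$,
$$p:=\mu(B_a(t))\ge\frac{G(\varepsilon_n)}{\omega_a}\ge\frac1{n\varepsilon_n^2\,\omega_a}.$$
By Lemma 3(c), we may apply Lemma 2 with $\gamma=\mu(\cdot\,|\,B_a(t))$, $h=2^{-a}$, $m=\omega_a$ and $A=\nu$. This gives $R_n(f_n^*)\le C\omega_a\varepsilon_n$, which is (ii). □

### 5.2. Proof of Theorem 1

By Proposition 1, Lemma 1, (7) and Lemma 3(b), for $\mu$-almost every $t$ and all $w\in(0,\infty)^d$,
$$\underline\Delta_t(w)=\liminf_{u\to\infty}\frac{\iota_t^\mu(uw)}u,\qquad\overline\Delta_t(w)=\limsup_{u\to\infty}\frac{\iota_t^\mu(uw)}u. \tag{8}$$
The entropic profile of Lemma 4 is a limit of logarithmic averages of $\iota_t^\mu(uw)/u$. It therefore lies between these two numbers, which proves (i). Assertion (ii) follows from (8) applied to the design of Lemma 5. □

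### 5.3. Proof of Theorem 2

**Step 1. The upper bound on the dimension.** Let $E'$ be the Borel set of all $t\in(0,1)^d$ such that
$$-\frac1k\log\mu(B^*_{ka}(t))\xrightarrow[k\to\infty]{}\kappa(a)\qquad\text{for all }a\in\{1,2,\dots\}^d .$$
The vectors $w=a$ correspond to $s\le\mathbf 1$. Hence Proposition 1(i), Lemma 1 and (7) give $E(\mu,\kappa)\subset E'$.

Let $0<\alpha<\dim E'$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), $E'$ carries a probability $\lambda$ that gives mass at most $Cr^\alpha$ to every ball of radius $r$.

Fix integer vectors $b\ge a\ge\mathbf 1$, and let $B$ be a cell of generation $ka$. As $B'$ runs over its subcells of generation $kb$, the sets $B'^*$ lie in $B^*$ and cover each point at most $3^d$ times. Summing over cells, we obtain
$$\int\frac{\mu(B^*_{kb}(t))}{\mu(B^*_{ka}(t))}\cdot\frac{\lambda(B_{ka}(t))}{\lambda(B_{kb}(t))}\,\lambda(dt)\le3^d .$$
By Markov's inequality and the Borel–Cantelli lemma, for $\lambda$-almost every $t$ the integrand is at most $k^2$ for large $k$. Since $t\in E'$, this means that
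$$\iota_t^\lambda(kb)-\iota_t^\lambda(ka)\le k\big(\kappa(b)-\kappa(a)\big)+o(k).$$
Choose $t$ for which this holds for all pairs $(a,b)$ and for which Lemma 4 applies to $\lambda$. Let $\kappa'\in\mathcal E_d$ be the profile given by that lemma. Averaging over $k$ as in (11), we get
$$\kappa'(b)-\kappa'(a)\le\kappa(b)-\kappa(a).$$
By homogeneity and continuity, $\kappa-\kappa'$ is nondecreasing. Moreover $\iota_t^\lambda(k\mathbf 1)\ge\alpha k-C$, so $\kappa'(\mathbf 1)\ge\alpha$. Thus $\alpha\le D(\kappa)$, which proves (i).

**Step 2. Construction of the density.** Let $\kappa'$ attain the maximum in (4), and put $\psi=\kappa-\kappa'$. This function is homogeneous and nondecreasing, hence nonnegative. Let $\lambda$ be the design attached to $\kappa'$ by Lemma 5. In each cell $B$ of generation $a$ we shall place a mass close to $2^{-\psi(a)}\lambda(B)$. This mass must avoid the much thinner boxes centered at typical points of $\lambda$.

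For $k\ge1$ and $i\le d$, set
$$\eta_k=\frac{2^{-k}}{16dk^3},\qquad\Lambda_{i,k}=z_{i,k}+\frac{2^{-k}}k\,\mathbb Z .$$
If the shift $z_{i,k}$ is uniform over one period, a given real number lies within $2\eta_k$ of $\Lambda_{i,k}$ with probability $1/(4dk^2)$. These probabilities sum, over $i$ and $k$, to $\pi^2/24<1$. By Fubini's theorem, the shifts can be fixed so that
$$E_0=\{t\colon\operatorname{dist}(t_i,\Lambda_{i,k})>2\eta_k\text{ for all }i,k\}$$
has positive $\lambda$-measure.

For an integer vector $a\ge\mathbf 1$, let
$$K_a=\{x\colon\operatorname{dist}(x_i,\Lambda_{i,a_i})\le\eta_{a_i}\text{ for all }i\}.$$
For a cell $B\subset[0,1)^d$ of generation $a$, let $\gamma_B$ be the uniform law on $B\cap K_a$. Define
$$\mu=c\sum_{a\ge\mathbf 1}\frac1{\omega_a}\sum_{B\text{ of generation }a}p_B\,\gamma_B,\qquad p_B=2^{-\psi(a)}\lambda(B), \tag{9}$$
where $c$ is the normalizing constant. The series has finite mass, and $\mu$ has a density.

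If $\kappa(w)\ge|w|$ for all $w$, we replace $p_B$ by $\min\{p_B,\operatorname{Leb}(B\cap K_a)\}$. The density is then bounded by $c\sum_a1/\omega_a$. Note that
$$\operatorname{Leb}(B\cap K_a)=2^{-|a|}\prod_i(8da_i^2)^{-1}. \tag{10}$$

Let $E_1\subset E_0$ be a Borel set of the same $\lambda$-measure on which the conclusions of Lemmas 3 and 5 hold for $\lambda$. At each point of $E_1$, the measure $\lambda$ has local dimension $\kappa'(\mathbf 1)$. Since $\lambda(E_1)>0$, the mass distribution principle gives $\dim E_1\ge\kappa'(\mathbf 1)=D(\kappa)$. It remains to prove that $E_1\subset E(\mu,\kappa)$. Fix $t\in E_1$ and $s$.

**Step 3. The lower bound on the risk.** Let $0<\delta<1$ and let $u$ be large. If $K_a$ meets $I(t,2^{-uw})$, then $\eta_{a_i}<2^{-uw_i}$ for all $i$, because $t\in E_0$. This forces $a\ge(1-\delta)uw$.

Put $b=\lfloor(1-\delta)uw\rfloor$. Every cell of generation $a\ge b$ that meets $I(t,2^{-uw})$ is contained in $B_b^*(t)$. Hence, by (9) and Lemmas 3(b) and 5,
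$$\mu(I(t,2^{-uw}))\le C\,2^{-(1-\delta)u\psi(w)}\lambda(B_b^*(t))=2^{-(1-\delta)u\kappa(w)+o(u)}.$$
As $\delta$ is arbitrary, Lemma 1 gives $\underline\Delta_t(w)\ge\kappa(w)$.

**Step 4. The upper bound on the risk.** Take $u=(\log n)/(2+\kappa(w))$, $a=\lfloor uw\rfloor$ and $B=B_a(t)$. By (9), and by (10) in the bounded case, we have $\mu\ge p\gamma_B$ with $p=2^{-u\kappa(w)+o(u)}$.

Map $B$ onto the unit cube by a coordinatewise affine map, which preserves $\mathcal P(s)$. The image of $\gamma_B$ gives equal masses to the boxes of the grid with mesh $1/a_i$ in direction $i$. It therefore converges weakly to the Lebesgue measure as $n\to\infty$.

Let $V(x^1,\dots,x^\nu)$ be the determinant of the monomials of $\mathcal P(s)$ evaluated at $\nu$ points. This is a nonzero polynomial, so for some $c>0$ the relatively open set $\{|V|>c\}\subset([0,1]^d)^\nu$ has Lebesgue measure greater than $1/2$. For large $n$, it has probability at least $1/2$ under $\nu$ independent draws from the image of $\gamma_B$. On this set, Cramer's rule shows that the draws reproduce any point of the unit cube with a constant depending only on $s$.

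Lemma 2 now yields
$$R_n(f_n^*)\le C\big(2^{-u}+(np)^{-1/2}\big)=n^{-1/(2+\kappa(w))+o(1)}.$$
Thus $t\in E(\mu,\kappa)$, and (ii) is proved. □

### 5.4. Proof of Theorem 3

(i) Submodularity passes from integer points to all points by homogeneity and (3). That it implies convexity for homogeneous functions is an assertion of Choquet (1954), studied by König (2003). Here is the short argument in our setting.

Let $\widetilde\kappa(w)=\mathbb E\,\kappa(\zeta_1w_1,\dots,\zeta_dw_d)$, where the $\zeta_i$ are independent and have a smooth density supported near 1. This function is smooth on $(0,\infty)^d$, homogeneous and submodular. Its Hessian $M$ at $w$ satisfies $Mw=0$ by Euler's identity, and $M_{ij}\le0$ for $i\ne j$. Therefore
$$\sum_{i,j}M_{ij}v_iv_j=-\frac12\sum_{i\ne j}M_{ij}w_iw_j\Big(\frac{v_i}{w_i}-\frac{v_j}{w_j}\Big)^2\ge0 .$$
Letting the support shrink to $\{1\}$ shows that $\kappa$ is convex.

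(ii) The first assertion follows from (i) and Lemma 6. Suppose that $d=2$ and that $\kappa$ is convex. The same smoothing gives $M_{12}=-(w_1/w_2)M_{11}\le0$, so $\kappa$ is submodular.

(iii) Zhang and Yeung (1998) proved that any four discrete random variables satisfy the inequality between mutual informations
$$2\,\mathrm I(Z_3;Z_4)\le\mathrm I(Z_1;Z_2)+\mathrm I(Z_1;Z_3,Z_4)+3\,\mathrm I(Z_3;Z_4|Z_1)+\mathrm I(Z_3;Z_4|Z_2).$$
Expanded into entropies, it says that every $\rho\in\Gamma_1$ satisfies (6) with $\rho(A)$ in place of $\Delta_A$.

For $d=4$, take the standard example $\rho$ equal to $1$ on singletons, to $3/2$ on the pairs other than $\{1,2\}$, and to $2$ on the remaining nonempty sets. It is nondecreasing and submodular, hence so is $\kappa_\rho$, and $\kappa_\rho(e_i)=1$. The two sides of (6) equal $17$ and $33/2$. By (5), $\kappa_\rho\notin\mathcal E_4$. For $d>4$, let the profile depend only on the first four coordinates. □

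### 5.5. Proof of Proposition 2

In each orthant around $t$, use the variables $b=a(x)$. For $a\ge0$, the integral of the given function over $I(t,2^{-a})\cap(0,1)^d$ is then at most
$$C\int_{b\ge a}2^{-\kappa(b)}\,db\le C\,2^{-\kappa(a)}\int_{b\ge a}2^{-c_0|b-a|}\,db\le C\,2^{-\kappa(a)}.$$
The case $a=0$ proves integrability. The case $a=uw$, with Lemma 1, proves the lower bound on $R_n$.

Take $u=(\log n)/(2+\kappa(w))$, and let $\gamma$ be uniform on $\prod_i[t_i+2^{-uw_i-1},\,t_i+2^{-uw_i}]$. On this box $a(x)\le(u+\max_is_i)w$. Hence $\mu\ge c\,2^{-u\kappa(w)}\gamma$ for large $n$.

After an affine change of coordinates, the box is $[1/2,1]^d$ and $t=0$. The determinant argument of Step 4 above shows that, with probability at least $1/2$, $\nu$ draws from $\gamma$ reproduce $t$ with a constant independent of $n$. Lemma 2 gives the upper bound. □

### 5.6. Proofs of Corollaries 1 and 2

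Let $\kappa$ be either profile in (1), and let $\kappa'$ be admissible in (4). Since $\kappa'\le\kappa$, inequality (3) gives
$$\kappa'(\mathbf 1)\le\sum_i\min(1,\kappa(e_i))=\sum_i\min(1,1+r_i).$$
Equality holds for $\kappa'(w)=\sum_i\min(1,1+r_i)w_i$, which is entropic, as independent variables show. It is admissible because, with $r_i^\pm$ the positive and negative parts of $r_i$, the functions
$$\kappa_r^{(1)}(w)-\kappa'(w)=\sum_ir_i^+w_i,\qquad\kappa_r^{(2)}(w)-\kappa'(w)=\min_j\Big(r_j^+w_j+\sum_{i\ne j}r_i^-w_i\Big)$$
are nondecreasing. If two of the $r_i$ are negative, then $D(\kappa_r^{(2)})<d+\min_ir_i=\kappa_r^{(2)}(\mathbf 1)$. So $\kappa_r^{(2)}$ is not entropic, and Theorem 1(i) completes the proof of Corollary 1.

By Theorem 1, the attainable tables are exactly the tables $(\kappa(w^A))_A$ with $\kappa\in\mathcal E_d$. They form a compact convex set. Consider the linear map that sends such a table to
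$$\rho(A)=2(\Delta_A-\Delta_\emptyset)=\kappa(\mathbf 1+\mathbf 1_A)-\kappa(\mathbf 1).$$
This function is a limit of multiples of conditional entropies $H((Z_{i,2})_{i\in A}\,|\,Z_{[\mathbf 1]})$, which are averages of entropies. Hence $\rho\in\Gamma_1$, and $\rho(\{i\})\le1$ by (3). Conversely, by (5), every $\rho$ with these two properties is the image of the attainable table
$$\kappa_\rho(w^A)=\tfrac12\big(\rho(\{1,\dots,d\})+\rho(A)\big).$$

Inequality (6) follows from the Zhang–Yeung inequality for $\rho$, since the coefficients on each side sum to 11. The image of the set of attainable tables generates the cone $\Gamma_1$, which is not polyhedral for $d\ge4$ (Matúš, 2007). So this set is not a polytope.

Finally, no algorithm decides, given $d$ and an integer-valued $\rho$, whether $\rho\in\Gamma_1$ (Yashfe, 2025, Theorem 1). We may assume $\rho(\emptyset)=0$, and divide $\rho$ by a positive integer so that $\rho(\{i\})\le1$. Then $\rho\in\Gamma_1$ if and only if the rational table $\frac12(\rho(\{1,\dots,d\})+\rho(A))$ is attainable. □

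## 6. TECHNICAL LEMMAS

**Lemma 1.** *Let $G(\varepsilon)=\mu(I(t,\varepsilon^w))$ and $\varepsilon_n=\min\{\varepsilon>0\colon n\varepsilon^2G(\varepsilon)\ge1\}$. Then*
$$n^{-1/2}\le\varepsilon_n\le1,\qquad\varphi_n\asymp\varepsilon_n,\qquad R_n\ge c\varepsilon_n .$$
*If $R_n$ is replaced by $\varepsilon_n$ in (2), the two exponents become the lower and upper limits of $-u^{-1}\log G(2^{-u})$ as $u\to\infty$.*

**Lemma 2.** *Suppose that $\mu\ge p\gamma$, where $p>0$ and $\gamma$ is a probability on $I(t,h)$. Suppose also that, with probability at least $1/2$, $m$ independent draws from $\gamma$ reproduce $t$ with constant $A$. Then*
$$R_n(f_n^*)\le C\Big(\varrho_s(h)+\sqrt{\frac m{np}}\Big),$$
*where $C$ depends only on $A,L,Q,\sigma,q$.*

**Lemma 3.** *For every design $\mu$ and $\mu$-almost every $t$, all the cells $B_a(t)$ have positive mass. Moreover, for each $s$, the following statements hold for all but finitely many $a\in\mathbb N^d$:*

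(a) $\mu(B_a(t))\ge2^{-|a|}/\omega_a$;

(b) $\mu(B_a^*(t))\le\omega_a\,\mu(B_a(t))$;

(c) *with probability at least $1/2$, $\omega_a$ independent draws from $\mu(\cdot\,|\,B_a(t))$ reproduce $t$ with constant $\nu$.*

**Lemma 4.** *For every design $\mu$ and $\mu$-almost every $t$, there are $\kappa\in\mathcal E_d$ and integers $T_j\to\infty$ such that, for all $w\in[0,\infty)^d$,*
$$\kappa(w)=\lim_{j\to\infty}\frac1{\ln T_j}\sum_{k=1}^{T_j}\frac1k\cdot\frac{\iota_t^\mu(kw)}k. \tag{11}$$

**Lemma 5.** *For every $\kappa\in\mathcal E_d$, there is a design $\lambda$ such that, for $\lambda$-almost every $t$,*
$$\lim_{u\to\infty}\iota_t^\lambda(uw)/u=\kappa(w)\qquad\text{for all }w\in(0,\infty)^d .$$
*Its $i$th marginal is uniform whenever $\kappa(e_i)=1$.*

**Lemma 6.** *For $d\le3$, every nondecreasing submodular function $h$ on $\{0,\dots,m\}^d$ with $h(0)=0$ belongs to $\Gamma_m$.*

These lemmas are proved in the Appendix.

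## 7. APPENDIX

### 7.1. Proof of Lemma 1

The function $G$ is nondecreasing and right-continuous, and $G(1)=1$. So $\varepsilon_n$ exists and lies in $[n^{-1/2},1]$. The choice $h=\varepsilon_n^w$ gives $\varphi_n\le(Ld+\sigma)\varepsilon_n$.

Put $\varepsilon=\varepsilon_n/2$, so that $n\varepsilon^2G(\varepsilon)<1$. For every $h$, either $h_i^{s_i}>\varepsilon$ for some $i$, or $I(t,h)\subset I(t,\varepsilon^w)$. Hence $\varphi_n\ge\min(L,\sigma)\,\varepsilon$.

Let $c_1=\min(L,Q,\sigma)$. The functions $0$ and $c_1\varepsilon\mathbf 1_{I(t,\varepsilon^w)}$ belong to $\mathcal F_t(s)$, the second one with $P=c_1\varepsilon$. The Kullback divergence between the corresponding laws is $nc_1^2\varepsilon^2G(\varepsilon)/(2\sigma^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of them, any given estimator thus makes an error of at least $c_1\varepsilon/2$ with probability at least $1/4$. This gives $R_n\ge c\varepsilon_n$.

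Finally, put $N(x)=1/(x^2G(x))$. Then $\varepsilon_n\le x$ if and only if $N(x)\le n$. Consequently, for each $\beta>0$, as $x\to0$ and $n\to\infty$,
$$N(x)=O(x^{-\beta})\iff\varepsilon_n=O(n^{-1/\beta}),\qquad x^{-\beta}=O(N(x))\iff n^{-1/\beta}=O(\varepsilon_n).$$
The last assertion follows. □

### 7.2. Proof of Lemma 2

Let $P$ be the polynomial attached to $f$, so that $P(t)=f(t)$. When $\widehat v$ exists,
$$\sum_k\widehat v_kY_k-f(t)=\sum_k\widehat v_k(f-P)(X^{(k)})+\sigma\sum_k\widehat v_k\xi_k .$$
Given the design points, the $q$th moment of the error of $f_n^*$ is therefore at most $C\,BV(\widehat v)^q$. In all cases the error is at most $2Q$.

Split the sample into $J=\lfloor n/b\rfloor$ groups of size $b=\lceil4m/p\rceil\le5m/p$. If $J=0$, the bound $2Q$ suffices. Otherwise $J\ge np/(10m)$.

Each design point may be regarded as drawn from $\gamma$ with probability $p$. By Chebyshev's inequality, a group contains at least $m$ such draws with probability at least $1-16/(9bp)\ge5/9$. So each group reproduces $t$ with constant $A$ with probability at least $1/4$, independently of the others. By Hoeffding's inequality, at least $J/8$ groups do so, except on an event of probability at most $e^{-J/32}$.

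Outside this event, average the weights of these groups. We get an admissible vector $v$, carried by points of $I(t,h)$, with $\|v\|_1\le A$ and $\|v\|_2\le A\sqrt{8/J}$. Hence
$$R_n(f_n^*)^q\le C\big(\varrho_s(h)+J^{-1/2}\big)^q+(2Q)^qe^{-J/32},$$
and the lemma follows. □

### 7.3. Proof of Lemma 3

The cells of zero mass cover a $\mu$-null set, and there are countably many spaces $\mathcal P(s)$. By the Borel–Cantelli lemma, it suffices to show that each statement fails on a set of measure $O(1/\omega_a)$.

For (a), note that $2^{|a|}$ cells of generation $a$ cover the cube. For (b), apply Markov's inequality to
$$\int\frac{\mu(B_a^*(t))}{\mu(B_a(t))}\,\mu(dt)\le\sum_B\mu(B^*)\le3^d .$$

For (c), consider any $\omega_a+1$ points. Their evaluation functionals on $\mathcal P(s)$ span a space of dimension at most $\nu$. Choose among them a basis of this space with maximal volume. By Cramer's rule, every other functional is a combination of this basis with coefficients in $[-1,1]$. Thus at most $\nu$ of the points fail to be reproduced by the others with constant $\nu$.

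Now draw $t$ and $\omega_a$ further points independently from $\mu(\cdot\,|\,B)$. By exchangeability, $t$ fails to be reproduced with probability at most $\nu/(\omega_a+1)$. By Markov's inequality and summation over $B$, statement (c) fails on a set of measure at most $2\nu/\omega_a$. □

### 7.4. Proof of Lemma 4

We first show that, for each $m$ and almost every $t$,
$$\operatorname{dist}\Big(\big(\iota_t^\mu(ka)\big)_{a\in\{0,\dots,m\}^d},\ \Gamma_m\Big)=O(\log k). \tag{12}$$
We use a decomposition into nearly uniform parts, a device familiar from Hammer *et al.* (2000) and Alon *et al.* (2007).

Fix $k$, and call $(\lfloor\iota_x^\mu(ka)\rfloor)_{a\in\{0,\dots,m\}^d}$ the type of $x$. At most $K=(2dmk+1)^{(m+1)^d}$ types have all their entries bounded by $2dmk$. By Lemma 3(a), for almost every $t$ the type of $t$ is one of these when $k$ is large. Among these types, those of probability less than $1/(Kk^2)$ have total probability at most $k^{-2}$. Hence, for almost every $t$ and large $k$, the set $\Omega$ of points with the same type $(\theta_a)_a$ as $t$ satisfies $\mu(\Omega)\ge1/(Kk^2)$.

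Let $X$ have law $\mu(\cdot\,|\,\Omega)$, and let $Z_{i,j}$ be the $j$th block of $k$ binary digits of $X_i$. Knowing $Z_{[a]}$ amounts to knowing $B_{ka}(X)$. Every cell of generation $ka$ that meets $\Omega$ has $\mu$-mass in $(2^{-\theta_a-1},2^{-\theta_a}]$. So there are at most $2^{\theta_a+1}$ such cells, and each has conditional probability at most $Kk^22^{-\theta_a}$. It follows that
$$\theta_a-\log(Kk^2)\le H(Z_{[a]})\le\theta_a+1,$$
which proves (12).

Fix $t$ satisfying Lemma 3 and (12) for all $m$, and write $\iota=\iota_t^\mu$. By Lemma 3(a), $\iota(uw)\le u|w|+o(u)$. A diagonal argument gives $T_j\to\infty$ such that the limit (11) exists for all $w\in\mathbb N^d$. Since $\iota$ is nondecreasing and grows at most linearly,
$$\sum_{k=1}^T\frac{\iota(kw)}{k^2}=\int_1^T\frac{\iota(uw)}{u^2}\,du+O(1).$$
A change of variable now shows that, if the limit exists at $w$, it also exists at $cw$ and equals $c\kappa(w)$. Thus $\kappa$ is defined and homogeneous on the rational points, and $\kappa(e_i)\le1$.

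By (12), the restriction of $\kappa$ to $\{0,\dots,m\}^d$ belongs to the closed convex cone $\Gamma_m$. So (3) holds at rational points, and $\kappa$ extends to a Lipschitz function, which is an entropic profile. The monotonicity of $\iota$ extends (11) to all $w$. □

### 7.5. Proof of Lemma 5

The definition of $\mathcal E_d$ provides one array for each finite grid. We superpose independent copies of these arrays at all scales, and then code the result as a point of the cube.

**Step 1. The arrays.** For each $m\ge3$, choose an array $Z^m$ and $c_m>0$ such that
$$|c_mH(Z^m_{[a]})-\kappa(a)|\le1\qquad\text{on }\{0,\dots,m\}^d .$$
Let $b_m\ge\max(m,c_m)$ be such that every possible value of $Z^m$ has probability at least $2^{-b_m}$. Choose integers $3\le m_1\le m_2\le\dots$ tending to infinity so slowly that
$$b_{m_\ell}=O(\log(\ell+1))\qquad\text{and}\qquad m_{\ell^2}\le m_\ell+1 .$$
For each $\ell\ge1$, take $N_\ell=\lfloor2\ell c_{m_\ell}/\ln m_\ell\rfloor$ copies of $Z^{m_\ell}$, all copies being independent. In each of these $N_\ell$ copies, give the entry $(i,j)$ the *date* $j\ell^2$.

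For $a\in\mathbb N^d$, let $S(a)$ be the finite collection of all entries that lie in some row $i$ and have date at most $a_i$. Let $\pi(a)$ be the probability of the value actually taken by $S(a)$.

**Step 2. The entropy of $S(a)$.** Put $u=\max_ia_i$. By independence and (3),
$$H(S(a))=\sum_{\ell^2\le u}\Big\{\frac{2\ell}{\ln m_\ell}\Big[\kappa\Big(\frac a{\ell^2}\wedge m_\ell\mathbf 1\Big)+O(1)\Big]+O(b_{m_\ell})\Big\}.$$
Let $M=m_{\lfloor\sqrt u\rfloor}-1$. As $u\to\infty$, we have $M\to\infty$ and $M=O(\log u)$.

The indices $\ell\le u^{1/3}$ contribute $O(u^{2/3}\log u)$. For all other indices $m_\ell\in\{M,M+1\}$, and their error terms sum to $O(u/\ln M)+O(\sqrt u\log u)$. Those with $\ell^2<u/M$ contribute $O(u/\ln M)$, because the value of $\kappa$ is at most $d(M+1)$.

For the remaining indices the truncation at $m_\ell$ is inactive. By homogeneity, their main terms sum to
$$\kappa(a)\sum_{u/M\le\ell^2\le u}\frac2{\ell\ln m_\ell}=\kappa(a)(1+o(1)).$$
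Hence $H(S(a))=\kappa(a)+o(u)$, uniformly in $a$.

**Step 3. Concentration.** The variable $-\log\pi(a)$ has mean $H(S(a))$. It is a sum of $O(u\log u)$ independent nonnegative terms, each bounded by $O(\log u)$. By Hoeffding's inequality, it deviates from its mean by more than $u^{2/3}$ with probability at most $2\exp(-cu^{1/3}/\log^3u)$ for large $u$. This bound is summable over $a$. Therefore, almost surely,
$$-\log\pi(a)=\kappa(a)+o(|a|)\qquad\text{as }|a|\to\infty. \tag{13}$$

**Step 4. Coding.** Write $\theta_i=\kappa(e_i)\in[0,1]$. If $\theta_i=0$, then $\kappa$ does not depend on $w_i$, by (3). In this case we put $X_i=1/2$, and we take $a_i=0$ in what follows.

If $\theta_i>0$, we use arithmetic coding. To the possible values of $S(ke_i)$, $k=0,1,\dots$, attach nested partitions of $[0,1)$ into intervals whose lengths are the probabilities of these values. Let $J_{i,k}$ be the interval of the observed value. By (13), its length is $2^{-\theta_ik+o(k)}$, so these intervals shrink to a point $U_i$.

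The sequence $(J_{i,k})_k$ has the same law as the sequence of intervals containing a uniform variable. Hence $U_i$ is uniform, and almost surely $U_i\in J_{i,k}$ for all $k$. Let $\beta_{i,j}$ be the binary digits of $U_i$, and set
$$X_i=\sum_{j\ge1}\beta_{i,j}\,2^{-\lceil j/\theta_i\rceil}.$$
The positions $\lceil j/\theta_i\rceil$ are distinct because $\theta_i\le1$, and $X_i=U_i$ if $\theta_i=1$. Let $\lambda$ be the law of $X=(X_1,\dots,X_d)$.

Knowing the first $k$ digits of $X_i$ amounts to knowing the dyadic interval $J'_{i,k}$ of length $2^{-\lfloor\theta_ik\rfloor}$ that contains $U_i$. Since $U_i$ is uniform, the Borel–Cantelli lemma shows that, for large $k$, its distance to the endpoints of $J_{i,k}$ is at least $k^{-2}$ times the length of $J_{i,k}$. The same holds for $J'_{i,k}$. Comparing lengths, we obtain almost surely, for each $0<\delta<1$ and large $k$,
$$J_{i,\lceil(1+\delta)k\rceil}\subset J'_{i,k}\subset J_{i,\lfloor(1-\delta)k\rfloor}.$$
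The law of $(U_i)_i$ gives mass $\pi(a)$ to $\prod_iJ_{i,a_i}$. By (13), for every $w\in(0,\infty)^d$,
$$(1-\delta)u\kappa(w)+o(u)\le\iota_X^\lambda(uw)\le(1+\delta)u\kappa(w)+o(u).$$
Letting $\delta\to0$ completes the proof. □

### 7.6. Proof of Lemma 6

This lemma is a form of the realizability of the rank tables of three flags. See Shapiro *et al.* (1997), Eriksson and Linusson (2000), and Section 4 of Billey and Vakil (2005). We give a direct proof of the form that we need.

We may assume that $d=3$. The functions $h$ in the statement form a rational polyhedral cone, so we may also assume that $h$ is integer-valued. Put $N=h(m,m,m)$. We shall construct three increasing chains of subspaces of $\mathbb F_2^N$, starting from $\{0\}$, such that
$$\dim(U_i+V_j+W_k)=h(i,j,k).$$
This suffices. Indeed, let $Z_{1,i}$, $Z_{2,j}$, $Z_{3,k}$ be the restrictions to $U_i$, $V_j$, $W_k$ of a uniformly distributed linear form. Then $H(Z_{[a]})=h(a)$.

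**Step 1. Two chains.** Call an integer-valued function $\phi$ on $\{0,\dots,m\}^2$ *admissible* if it is nondecreasing, submodular and at most $N$. Extend it by the value $N$ when a coordinate equals $m+1$. For $0\le i,j\le m$, set
$$\partial\phi(i,j)=\phi(i+1,j)+\phi(i,j+1)-\phi(i,j)-\phi(i+1,j+1)\ge0 .$$
By telescoping,
$$\sum_{x\ge i,\ y\ge j}\partial\phi(x,y)=N-\phi(i,j). \tag{14}$$
Take $\phi=h(\cdot,\cdot,0)$, and label the vectors of a basis of $\mathbb F_2^N$ so that the label $(x,y)$ is used $\partial\phi(x,y)$ times. Let $U_i$ be spanned by the vectors with $x<i$, and $V_j$ by those with $y<j$. By (14), $\dim(U_i+V_j)=h(i,j,0)$. Note that $U_{m+1}=V_{m+1}=\mathbb F_2^N$.

**Step 2. Reduction to unit increments.** We pass from $h(\cdot,\cdot,k)$ to $h(\cdot,\cdot,k+1)$ through the functions
$$\min\{h(\cdot,\cdot,k)+l,\ h(\cdot,\cdot,k+1)\},\qquad l=0,\dots,N.$$
They are admissible. To check submodularity, call $\alpha$ and $\beta$ the two functions in the minimum. Both are submodular, and $\beta-\alpha$ is nonincreasing. In the only nontrivial case, the minimum is $\alpha$ at $z$ and $\beta$ at $z'$, and then
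$$\alpha(z)+\beta(z')\ge\alpha(z\wedge z')+\alpha(z\vee z')+(\beta-\alpha)(z')\ge\alpha(z\wedge z')+\beta(z\vee z').$$
Two consecutive functions differ by the indicator of $\{h(\cdot,\cdot,k+1)-h(\cdot,\cdot,k)>l\}$, which is a downward closed set.

**Step 3. One increment.** Suppose that $\phi(i,j)=\dim(U_i+V_j+W)$, and that $\phi'=\phi+\mathbf 1_S$ is admissible, with $S$ downward closed. We look for a vector whose addition to $W$ turns $\phi$ into $\phi'$.

Any two chains of subspaces of a finite-dimensional space have a common adapted basis. Choose one for the images $\overline U_i$, $\overline V_j$ in $\mathbb F_2^N/W$. Label each basis vector by the largest $x$ and the largest $y$ such that it lies outside $\overline U_x$ and outside $\overline V_y$. Exactly $N-\phi(i,j)$ labels dominate $(i,j)$. By (14), the label $(x,y)$ is therefore used $\partial\phi(x,y)$ times.

At a maximal element of $S$ we have $\partial\phi=\partial\phi'+1\ge1$. For each maximal element, pick one basis vector with that label, and let $v$ be the sum of these vectors. Then $v\notin\overline U_i+\overline V_j$ if and only if some maximal element of $S$ dominates $(i,j)$, that is, if and only if $(i,j)\in S$. Adding a representative of $v$ to $W$ turns $\phi$ into $\phi'$.

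Starting from $W_0=\{0\}$ and repeating this step produces the third chain. □
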